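# Sequential Convex Programming for Worst-Case Multiple-Load Design with Vanishing Scalar Variables: Generic Convergence and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Keywords.** structural optimization, worst-case design, sequential convex programming, moving asymptotes, degeneracy

**AMS subject classifications.** 74P05, 90C25, 90C47, 65K05

**Abstract**

We study the hyperbolic approximation method of Stingl, Kočvara and Leugering for worst-case multiple-load compliance minimization, with scalar design variables whose lower bound is zero. The method takes unit steps, places the lower asymptotes at $\theta x$ with $0\le\theta<1$, and has a regularization parameter $\tau>0$. For all load magnitudes outside a semialgebraic null set, we prove convergence to a global minimizer from every positive starting design, even if the limiting stiffness matrix is singular. We also prove that the exceptional set cannot be removed. For every $\theta$ and $\tau$ there are spring models on which the iterates, from an open set of starting designs, converge to a design whose compliance exceeds the optimum by any prescribed factor. For $\theta=0$, two load cases and six variables suffice.

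## 1 Introduction

CONLIN [3] and the method of moving asymptotes [10] replace a structural optimization problem by a sequence of separable convex problems. Stingl, Kočvara and Leugering [8] extended this approach to free material optimization (FMO) under several loads. They approximate the compliance of each load case separately and minimize the largest approximation. In their experiments the asymptote zero worked best among the constant choices, and the unit step was almost always accepted.

The convergence theorem of [8], like those of [11, 16], keeps the iterates at a uniform distance from the asymptotes. With asymptote zero this requires a positive lower bound on the material. In topology design that bound is artificial, since the aim is to find out which material should disappear. Without it the approximations degenerate, and the stiffness matrix may become singular in the limit. The question is then whether the method can discard material that the optimal structure needs.

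Earlier answers concern a single criterion. For the related multiplicative algorithm of experimental design, Yu [14] proves convergence for differentiable criteria when the limiting matrix is nonsingular. Straszak and Vishnoi [9] analyze damped reweighted least squares, which corresponds to a truss under one load, for steps that are small in terms of the data. Zhang and Han [15] study monotonicity and complementary slackness for Lawson's iteration [5]. We know of no such result for the worst-case problem, where every subproblem selects new weights for the load cases.

We settle the question for scalar variables, unit steps, $\tau>0$ and asymptotes $\theta x$. This family contains the preferred choice $\theta=0$ of [8] and the proportional moving asymptotes used in [10].

- The designs always converge. If the load magnitudes avoid a semialgebraic null set, the limit is globally optimal and a computable duality gap tends to zero (Theorem 4.2). Uniqueness, strict complementarity and a nonsingular limit are not assumed.
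- For exceptional magnitudes the limit can be arbitrarily bad, even from the uniform starting design. No fixed $\theta<1$ prevents this on all instances (Theorem 6.1).

The closest analogue is affine scaling for degenerate linear programs. That method can fail for long steps [6], but it converges whenever the step fraction is at most $2/3$ [13]. Here the asymptotes have no such safe setting. Our examples do not contradict the theorem of [8], because its assumption (AS) excludes them.

Section 2 states the design problem and Section 3 describes the approximations. Section 4 contains the algorithm and the convergence theorem, whose main lemma is proved in Section 5. The counterexamples are constructed in Section 6.

We write $|\cdot|$ for the Euclidean norm, $\mathcal I=\{1,\dots,m\}$ for the index set of the variables and $\mathcal K=\{1,\dots,K\}$ for that of the loads. The restriction of a block vector $e$ to $S\subset\mathcal I$ is $e_S$.

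## 2 Worst-case multiple-load design

Let $B_1,\dots,B_m$ be matrices with $n$ columns such that $\sum_iB_i^\top B_i\succ0$, and let $f_1,\dots,f_K\in\mathbb R^n$ be nonzero loads. For $0<V<m\bar\rho$ put
$$X=\Big\{x\in[0,\bar\rho]^m:\ \sum_i x_i=V\Big\},\qquad A(x)=\sum_i x_iB_i^\top B_i,$$
$$c_k(x)=\sup_u\,\big(2f_k^\top u-u^\top A(x)u\big).$$
We consider the problem
$$c^{\rm opt}=\min_{x\in X}c(x),\qquad c(x)=\max_{k\in\mathcal K}c_k(x).\tag{1}$$
This is problem (9) of [8] with blocks of order one and lower bound zero. It covers trusses, variable-thickness sheets and mixtures of finitely many materials.

For $x>0$ let $u_k=A(x)^{-1}f_k$ and $a_{ik}=|B_iu_k|^2$. Then $\partial c_k/\partial x_i=-a_{ik}$ and $c_k(x)=\sum_ia_{ik}x_i$. Testing the supremum with $u_k$ gives, for every probability vector $w$ and all $y\in X$,
$$c(y)\ \ge\ \sum_kw_kc_k(y)\ \ge\ 2\sum_kw_kc_k(x)-\sum_ia_iy_i,\qquad a_i:=\sum_kw_ka_{ik}.\tag{2}$$

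We need two facts on weighted least squares. Let $W$ be a subspace of a product $H=H_1\times\dots\times H_m$ of Euclidean spaces. For $x>0$ and $g\in H$, let $P(x)g$ be the minimizer of $\sum_ix_i|e_i|^2$ over $e\in g+W$. It is linear in $g$ and is characterized by
$$\sum_ix_i\langle e_i,\omega_i\rangle=0\qquad(\omega\in W).\tag{3}$$

**Lemma 2.1** (Dikin; see Stewart [7] and Todd [12]). $\sup_{x>0}\|P(x)\|<\infty$.

**Remark 2.2.** Let $T\subset\mathcal I$, $N=\mathcal I\setminus T$ and $W_T=\{\omega_N:\omega\in W,\ \omega_T=0\}$. For $e\in g+W$, let $\tilde g$ be the orthogonal projection of $e_N$ onto $W_T^\perp$. Then $\tilde g$ depends only on $(g,e_T)$, and does so linearly. If (3) holds for all $\omega\in W$ with $\omega_T=0$, then $e_N$ is the weighted least squares solution over $\tilde g+W_T$ for the weights $x_N$.

**Lemma 2.3.** *Let $x^j\in X$ be positive designs with bounded $c(x^j)$. Then the displacements $u_k^j$ are bounded. If moreover $x^j\to x^*$, then $f_k\in\operatorname{range}A(x^*)$, $c_k(x^j)\to c_k(x^*)$, and $B_iu_k^j$ converges whenever $x_i^*>0$.*

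*Proof.* The vector $u_k^j/c_k(x^j)$ minimizes $\sum_ix_i^j|B_iu|^2$ subject to $f_k^\top u=1$. It is bounded by Lemma 2.1, since $u\mapsto(B_iu)_i$ is injective. Every accumulation point of $u_k^j$ solves $A(x^*)u=f_k$. All solutions of this equation satisfy $f_k^\top u=c_k(x^*)$ and have the same $B_iu$ when $x_i^*>0$. ∎

## 3 The separable convex approximation scheme

Fix $\theta\in[0,1)$ and $\tau>0$, and write $h=1-\theta$.

**Definition 3.1.** At a positive design $x$, the hyperbolic approximation [8] of $c_k$ with lower asymptote $\theta x$ is
$$\tilde c_k(y)=c_k(x)-\sum_ia_{ik}(y_i-x_i)+\sum_i(a_{ik}+\tau)\frac{(y_i-x_i)^2}{y_i-\theta x_i},\qquad y>\theta x.$$
The associated subproblem is
$$M=\min\Big\{\max_k\tilde c_k(y):\ y\in X,\ y>\theta x\Big\}.\tag{4}$$

Write $y_i=x_i(\theta+hr_i)$ with $r_i>0$. For $x,y\in X$ we have $\sum_ix_ir_i=V$ and
$$\tilde c_k(y)=c_k(x)+\sum_i(a_{ik}+\tau)d_i,\qquad d_i:=hx_i(1/r_i-1).\tag{5}$$

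**Proposition 3.2.** *Problem (4) has a unique solution $y$.*

a) *There are a probability vector $w$, a number $\mu$ and a vector $b$ such that, with $a_i$ as in (2) and $\mu_i=\mu+b_i^2$,*
$$r_i=\sqrt{(a_i+\tau)/\mu_i},\qquad b_i(y_i-\bar\rho)=0,\qquad w_k(\tilde c_k(y)-M)=0.\tag{6}$$
*They satisfy $\tau\le\mu\le\mu_i\le\tau+\max_{i'}a_{i'}$.*

b) *Let $\Lambda=\sum_kw_kc_k(x)+\sum_ib_i^2(x_i-\bar\rho)$ and $\Delta^2=\sum_ix_i(r_i-1)^2$. Then*
$$c(y)\le M\le\Lambda-h\tau\Delta^2,\qquad\Lambda\le c(x).$$

*Proof.* The objective of (4) is strictly convex and tends to infinity at the asymptotes. This gives existence and uniqueness.

a) Since $\partial\tilde c_k/\partial y_i=\tau-(a_{ik}+\tau)/r_i^2$, conditions (6) are the KKT conditions. Indices with $y_i=\bar\rho$ have $r_i\ge1$. At least one index has $y_i<\bar\rho$, and such indices have $\mu_i=\mu$. If $\mu<\tau$, all of the latter would have $r_i>1$, contradicting $\sum_ix_ir_i=V$.

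The upper bound holds for each index with $r_i\ge1$. Such an index exists, so the bound holds for $\mu$, and hence for all remaining indices.

b) For every $u$,
$$2f_k^\top u-u^\top A(y)u=\sum_i\big(2x_i\langle B_iu_k,B_iu\rangle-y_i|B_iu|^2\big)\le\sum_ia_{ik}x_i^2/y_i.$$
The right side is $\tilde c_k(y)$ for $\theta=\tau=0$, and $\tilde c_k(y)$ is nondecreasing in both parameters. Hence $c(y)\le M$.

By (5) and (6), $M=\sum_kw_kc_k(x)+h\sum_i\mu_ix_i(r_i-r_i^2)$. Moreover,
$$\sum_ib_i^2(x_i-\bar\rho)=\sum_i\mu_i(x_i-y_i)=h\sum_i\mu_ix_i(1-r_i).$$
Thus $\Lambda-M=h\sum_i\mu_ix_i(r_i-1)^2\ge h\tau\Delta^2$. The inequality $\Lambda\le c(x)$ is immediate. ∎

## 4 Global convergence for generic load magnitudes

By Proposition 3.2, the unit step never increases $c$.

**Algorithm 4.1.** Choose $x^0\in X$ with $x^0>0$. For $j=0,1,\dots$, let $x^{j+1}$ be the solution of (4) at $x=x^j$, and let $w^j,\mu^j,b^j$ be any associated multipliers.

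By (2), each iteration supplies the lower bound
$$\underline c^{\,j}=2\sum_kw_k^jc_k(x^j)-\max_{y\in X}\sum_ia_i^jy_i\ \le\ c^{\rm opt}.$$

**Theorem 4.2.**

a) *The sequence $x^j$ converges to a design $x^*$, which is optimal among the designs that vanish wherever $x^*$ does.*

b) *If $w^j$ converges, then $x^*$ solves (1) and $c(x^j)-\underline c^{\,j}\to0$.*

c) *There is a semialgebraic cone $\mathcal N\subset(0,\infty)^K$ of dimension less than $K$, independent of $\theta$, $\tau$ and $x^0$, such that $w^j$ converges for the loads $\alpha_1f_1,\dots,\alpha_Kf_K$ whenever $\alpha\notin\mathcal N$. For $K=2$, only finitely many ratios $\alpha_1/\alpha_2$ are exceptional.*

By Lemma 2.3 and Proposition 3.2, the $a_{ik}^j$ and $b_i^j$ are bounded, and $\mu^j$, $\mu_i^j$ and $r_i^j$ stay in compact subsets of $(0,\infty)$. The proof rests on three lemmas.

**Lemma 4.3.** *We have $\sum_j\Delta_j<\infty$. Consequently $x^j$ has a limit $x^*$, and $\sum_kw_k^jc_k(x^j)\to c(x^*)$.*

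*Proof.* We apply the finite-length argument of [1, 2] to a Lagrangian with squared variables. For $z>0$, with $z^2$ taken componentwise, let
$$\mathcal L(z,\omega,b,\lambda,\nu)=\sum_k\omega_k^2c_k(z^2)+\sum_ib_i^2(z_i^2-\bar\rho)+\lambda(|z|^2-V)+\nu(1-|\omega|^2).$$
The points $(\sqrt{x^j},\sqrt{w^j},b^j,\mu^j-\tau,M_j)$ are bounded, and $\mathcal L=\Lambda_j$ there. The derivatives in $\lambda$ and $\nu$ vanish at these points. By (6), the others are
$$2\sqrt{x_i}\,\mu_i(1-r_i^2),\qquad2\sqrt{w_k}\,\big(c_k(x)-\tilde c_k(y)\big),\qquad2b_i(x_i-y_i).$$
All are $O(\Delta_j)$, by (5) and $\sum_ix_i|r_i-1|\le\sqrt V\Delta_j$.

Proposition 3.2 gives $\Lambda_{j+1}\le c(x^{j+1})\le\Lambda_j-h\tau\Delta_j^2$. So $\Lambda_j$ and $c(x^j)$ decrease to a common limit $\Lambda_\infty$. If $\Lambda_j=\Lambda_\infty$ for some $j$, all later $\Delta_j$ vanish.

Otherwise we use Kurdyka's inequality [4, Theorem 1] in its semialgebraic form. It states that a positive semialgebraic $C^1$ function $F$ on a bounded open semialgebraic set satisfies $F^\beta\le C|\nabla F|$ wherever $F$ is sufficiently small, for some $\beta\in(0,1)$. Apply it to $F=\mathcal L-\Lambda_\infty$ on the part of a large ball where $z>0$ and $F>0$. For large $j$ this gives $(\Lambda_j-\Lambda_\infty)^\beta\le C'\Delta_j$. By concavity,
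$$(\Lambda_j-\Lambda_\infty)^{1-\beta}-(\Lambda_{j+1}-\Lambda_\infty)^{1-\beta}\ge(1-\beta)h\tau\Delta_j/C'.$$
Summation proves the first claim.

Finally, $|x^{j+1}-x^j|$ and $\Lambda_j-\sum_kw_k^jc_k(x^j)$ are $O(\Delta_j)$, and $c(x^j)\to c(x^*)$ by Lemma 2.3. ∎

For $S\subset\mathcal I$ let $X_S$ be the set of designs in $X$ that vanish outside $S$, and let $\gamma_S=\min_{X_S}c$. Suppose $\gamma_S<\infty$. We call a probability vector $w$ a *certificate for $S$* if $\sum_kw_kc_k(y)\ge\gamma_S$ for all $y\in X_S$ with $c(y)<\infty$.

**Lemma 4.4.** *For load magnitudes $\alpha$ outside a semialgebraic cone of dimension less than $K$, no set $S$ has more than one certificate.*

*Proof.* The function $\gamma_S(\alpha)=\min_{X_S}\max_k\alpha_k^2c_k$ is either finite everywhere or nowhere. In the finite case it is positive, homogeneous and semialgebraic. It is therefore differentiable outside a semialgebraic cone of dimension less than $K$. Let $\mathcal N$ be the union of these cones over $S$.

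Let $w$ be a certificate at $\alpha\notin\mathcal N$. Testing it with a minimizer for $\alpha'$ gives
$$\gamma_S(\alpha')\sum_kw_k(\alpha_k/\alpha_k')^2\ge\gamma_S(\alpha),$$
with equality at $\alpha'=\alpha$. Differentiation yields $w_k=\alpha_k\partial_k\gamma_S(\alpha)/(2\gamma_S(\alpha))$. ∎

A variable that does not reach its upper bound is multiplied by $\varphi_{\mu}(\sqrt{a_i})$, where
$$\varphi_\mu(t)=\theta+h\sqrt{(t^2+\tau)/\mu}.$$
The next lemma controls the strains in vanishing material, which the limit design need not determine. It is proved in Section 5.

**Lemma 4.5.** *In the setting of Lemma 2.1, let $g^j\to g$, and let $\mu^j$ stay in a compact subset of $(0,\infty)$. Suppose that $x^0>0$ and*
$$e^j=P(x^j)g^j,\qquad x_i^{j+1}=x_i^j\,\varphi_{\mu^j}(|e_i^j|).\tag{7}$$
*Then $e^j$ converges.*

*Proof of Theorem 4.2.* a) Let $S$ be the support of $x^*$, and let $(w,a,\mu)$ be any accumulation point of $(w^j,a^j,\mu^j)$. By Lemma 4.3 and (2), $\sum_ia_ix_i^*=c(x^*)$ and
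$$\sum_kw_kc_k(y)\ge c(x^*)+\sum_ia_i(x_i^*-y_i)\qquad\text{whenever }c(y)<\infty.\tag{8}$$
For $i\in S$ we have $r_i^j\to1$. Hence $a_i+\tau\ge\mu$, with equality if $x_i^*<\bar\rho$. The implication
$$x_i^*<\bar\rho,\quad x_{i'}^*>0\quad\Longrightarrow\quad a_i\le a_{i'}\tag{9}$$
therefore holds for $i\in S$. So $x^*$ maximizes $\sum_ia_iy_i$ over $X_S$. By (8), $x^*$ is optimal in $X_S$ and $w$ is a certificate for $S$.

c) We have just shown that every accumulation point of $w^j$ is a certificate for $S$. Apply Lemma 4.4.

b) Put $e_i^j=\big((w_k^j)^{1/2}B_iu_k^j\big)_{k}$, so that $|e_i^j|^2=a_i^j$. Let $W$ be the space of all families $(B_i\omega_k)_{i,k}$ with $\omega_k\in\mathbb R^n$. By Lemma 2.3, $e_S^j$ converges.

If $B_i\omega_k=0$ for all $i\in S$, then $f_k^\top\omega_k=0$, because $f_k\in\operatorname{range}A(x^*)$. Equilibrium therefore gives (3) for all elements of $W$ that vanish on $S$. By Remark 2.2, the blocks outside $S$ solve weighted least squares problems with convergent data. Their upper bounds are eventually inactive, so they eventually obey (7). By Lemma 4.5, all $a_i^j$ converge.

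Suppose that (9) fails for some $i,i'$. We have
$$\varphi_{\mu^j}(|e_{i'}^j|)\ge x_{i'}^{j+1}/x_{i'}^j\to1.$$
Since $a_i>a_{i'}$ and the upper bound of $i$ is eventually inactive, it follows that $\liminf x_i^{j+1}/x_i^j>1$. This is impossible for a bounded positive sequence.

Thus (9) holds for all indices, and $x^*$ maximizes $\sum_ia_iy_i$ over $X$. Hence $\underline c^{\,j}\to c(x^*)$, and $x^*$ is optimal. ∎

**Corollary 4.6.** *Consider the worst-case FMO problem of [8] with material matrices of order $d$, lower bound zero and no pointwise trace bound. For every $\varepsilon>0$ there are finitely many positive semidefinite matrices $D_\nu$ of trace one, depending only on $d$ and $\varepsilon$, with the following property. Write $E_i=\sum_\nu x_{i\nu}D_\nu$, scale the loads by independent uniform factors from $[1,1+\varepsilon]$, and apply Algorithm 4.1 to $x$. With probability one, the limit has worst-case compliance at most $(1+\varepsilon)^3$ times the FMO optimum, both measured for the original loads.*

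*Proof.* Choose the $D_\nu$ so that their convex hull contains all trace-one matrices with eigenvalues at least $\varepsilon/(d+d\varepsilon)$. This set is compact and lies in the relative interior of the trace-one positive semidefinite matrices, so finitely many suffice.

For $E\succeq0$, the matrix $(E+\varepsilon\operatorname{Tr}(E)I/d)/(1+\varepsilon)$ is a nonnegative combination of the $D_\nu$. It has the same trace as $E$ and dominates $E/(1+\varepsilon)$. The restriction to the $D_\nu$ therefore costs at most a factor $1+\varepsilon$. Scaling the loads costs at most $(1+\varepsilon)^2$. Apply Theorem 4.2 with $\bar\rho=V$. ∎

## 5 The strains in vanishing material

We now prove Lemma 4.5. The weights in (7) may separate into many scales, and these scales may merge again. We treat them in decreasing order.

For $x\ge0$, $x\ne0$, put $\hat x=x/\sum_ix_i$ and
$$\Phi(x)=\min_{e\in g+W}\sum_i\hat x_i|e_i|^2.$$
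On the simplex, $\Phi$ is finite, concave and upper semicontinuous, hence continuous. The finitely many numbers
$$\min_{e\in g+W}\max_{i\in S}|e_i|^2,\qquad\emptyset\ne S\subset\mathcal I,$$
will be called *critical values*. Part a) of the next lemma is a version of Lawson's monotonicity inequality [5].

**Lemma 5.1.** *Let $\mu$ range over a fixed compact subset of $(0,\infty)$.*

a) *Let $e$ attain $\Phi(x)$, and let $x_i^+=x_i\varphi_\mu(|e_i|)$. Then $\Phi(x^+)\ge\Phi(x)$. If equality holds, then $|e_i|^2=\Phi(x)$ on the support of $x$, and $\Phi(x)$ is critical.*

b) *Consider a sequence of single steps $x\mapsto x^+$ of the form (7), with data tending to $g$. If $\Phi(x)$ and $\Phi(x^+)$ both tend to $\kappa^2$, where $\kappa\ge0$, then $|e_i|\to\kappa$ for every $i$ with $\liminf\hat x_i>0$.*

c) *For every $\varepsilon>0$ there is a neighborhood of $g$ such that any run of (7) with data in this neighborhood satisfies $\Phi(x^{j'})\ge\Phi(x^j)-\varepsilon$ for $j'\ge j$.*

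*Proof.* a) The case $\Phi(x)=0$ is clear. Otherwise write $\varphi_i=\varphi_\mu(|e_i|)$, and let $e'$ attain $\Phi(x^+)$. By (3), $\Phi(x)=\sum_i\hat x_i\langle e_i,e_i'\rangle$. The Cauchy–Schwarz inequality gives
$$\Phi(x)^2\le\Big(\sum_i\hat x_i|e_i|^2/\varphi_i\Big)\Big(\sum_i\hat x_i\varphi_i\Big)\Phi(x^+).$$
Both $\varphi_\mu(t)$ and $t^2/\varphi_\mu(t)$ are strictly increasing for $t\ge0$. By Chebyshev's sum inequality, the product of the two sums is at most $\Phi(x)$. It is strictly smaller unless $|e_i|$ is constant on the support $S$ of $x$. In that case every $e''\in g+W$ satisfies $\max_S|e_i''|^2\ge\Phi(x)=\max_S|e_i|^2$, so $\Phi(x)$ is critical.

b) By Lemma 2.1, every subsequence has a further subsequence along which $\hat x$, $e$ and $\mu$ converge. Equation (3) passes to the limit, and the equality case of a) applies.

c) Let $\gamma$ be noncritical. For data close enough to $g$, the inequality $\Phi(x)\ge\gamma$ implies $\Phi(x^+)\ge\gamma$. Otherwise the same limit process would produce a step with $\Phi(x)\ge\gamma\ge\Phi(x^+)$, and a) would make $\gamma$ critical. Apply this to finitely many noncritical levels that meet every subinterval of $[0,\max\Phi]$ of length $\varepsilon$. ∎

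*Proof of Lemma 4.5.* It suffices to find a nonempty set $T$ for which $e_T^j$ converges. Indeed, by Remark 2.2 the other blocks then satisfy the hypotheses of the lemma, and induction on $m$ applies.

By Lemma 5.1 c), $\Phi(x^j)$ has a limit $\kappa^2$. Let $x_{(1)}\ge\dots\ge x_{(m)}$ be the ordered weights, with ties broken by index. All factors in (7) lie in a fixed interval $[\varphi_-,\varphi_+]\subset(0,\infty)$. Each $x_{(q)}$ therefore also changes by a factor in this interval in each step.

Call a sequence of times $j_\nu\to\infty$ *regular* if, along it, the ordering is constant, $e$ converges, and all ratios of weights converge in $[0,\infty]$. Every sequence of times tending to infinity has a regular subsequence. For a regular sequence put
$$S_q=\{i:\ \lim x_i/x_{(q)}>0\}.$$
Consider the following property.

> $(\mathrm P_q)$ Along every regular sequence, $|e_i|\to\kappa$ for all $i\in S_q$.

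Lemma 5.1 b) gives $(\mathrm P_1)$. Assume $(\mathrm P_q)$. We show that either the required set $T$ exists, or $q<m$ and $(\mathrm P_{q+1})$ holds.

*Step 1: the limit on $S_q$ is determined by the set $S_q$.* Let $e$ be the limit along a regular sequence. Suppose that $\omega\in W$ does not vanish on $S_q$ and that $|e_i+\omega_i|\le\kappa$ for all $i\in S_q$. Then $\langle e_i,\omega_i\rangle<0$ for each $i\in S_q$ with $\omega_i\ne0$.

Divide (3) by the largest weight among the indices with $\omega_i\ne0$, and pass to the limit. That weight belongs to $S_q$, so the terms outside $S_q$ disappear. The remaining sum is negative, a contradiction. Thus $e_{S_q}$ is the only restriction of an element of $g+W$ whose blocks all have norm at most $\kappa$.

Let $T(j)$ be the indices of the $q$ largest weights at time $j$. There are finitely many possible sets $S_q$. Moreover, if both $j_\nu$ and $j_\nu+1$ are regular, they have the same $S_q$. Arguing along subsequences, we obtain finite sets $F_T$ such that
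$$\operatorname{dist}\big(e^j_{T(j)},F_{T(j)}\big)\to0,\qquad e^{j+1}_{T(j)}-e^j_{T(j)}\to0.\tag{10}$$

*Step 2: permanent separation.* Suppose that $q=m$, or that $\pi_j:=x^j_{(q+1)}/x^j_{(q)}$ tends to zero. Then $T(j)$ is eventually a fixed set $T$, and $e_T^j$ converges by (10).

*Step 3: repeated merging.* Otherwise choose
$$0<\eta<\min\{\limsup\pi_j,\ \varphi_-/\varphi_+\}.$$
Let $j_\nu$ be regular. If $\lim\pi_{j_\nu}>0$, then $S_{q+1}=S_q$ and there is nothing to prove.

If $\pi_{j_\nu}\to0$, let $[j_\nu',j_\nu'')$ be the maximal interval of times that contains $j_\nu$ and on which $\pi_j<\eta$. It is finite, and $j_\nu'\to\infty$. The set $T(j)$ is constant on the closed interval $[j_\nu',j_\nu'']$, and at both endpoints $\pi_j\ge\eta\varphi_-/\varphi_+$.

After passing to a subsequence, this set is a fixed $T$, and by (10) the vectors $e_T^j$ tend to one point of $F_T$ uniformly on these intervals. By Remark 2.2, the blocks in $N=\mathcal I\setminus T$ perform runs of (7) there, with data tending uniformly to some $\tilde g$. Let $\tilde\Phi$ be the function $\Phi$ for $\tilde g+W_T$. By Lemma 2.1,
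$$\tilde\Phi(x_N^j)=\sum_{i\in N}x_i^j|e_i^j|^2\Big/\sum_{i\in N}x_i^j+o(1)$$
uniformly on the intervals.

Along regular subsequences of the endpoints, every index with a nonvanishing share of the weight in $N$ belongs to $S_q$. So $(\mathrm P_q)$ gives $\tilde\Phi\to\kappa^2$ at both endpoints. Lemma 5.1 c) then gives $\tilde\Phi\to\kappa^2$ uniformly in between, in particular at $j_\nu$ and $j_\nu+1$.

By Lemma 5.1 b), $|e_i^{j_\nu}|\to\kappa$ for $i\in S_{q+1}\setminus T$. For $i\in T$ this follows from $(\mathrm P_q)$. Hence $(\mathrm P_{q+1})$ holds. ∎

## 6 Counterexamples

**Theorem 6.1.** *Let $\theta\in[0,1)$, $\tau>0$ and $\Gamma>1$. There are an instance of (1) and a nonempty relatively open set of positive starting designs from which Algorithm 4.1 converges to a design $x^*$ with $c(x^*)\ge\Gamma c^{\rm opt}$. If $\theta=0$, one can take $K=2$ and $m=6$. If more variables are allowed, the open set can be made to contain the uniform design.*

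The construction couples two quantities that decay at nearly the same rate. A vanishing branch of the structure favors the load case that was active recently. An imbalance in the main branch slowly builds up against that load case. Together they form a piecewise linear relaxation oscillator of van der Pol type. The active load keeps changing, and the useful members lose more material while idle than they gain while active.

### 6.1 The model

Multiplying all loads by $\alpha$ and $\tau$ by $\alpha^2$ leaves the iterates unchanged, so we are free to choose $\tau$. Put
$$\kappa=\frac{1+h}3,\qquad\sigma=\frac h{4\kappa},\qquad\lambda=\theta+h\sigma,\qquad\gamma=\frac{h\sigma}\lambda,\qquad t_0=\frac{\sqrt\lambda-\theta}h.$$
Then $\theta<\lambda<1$, $0<\gamma\le1$ and $0<t_0<1$. Since $\theta+h^2/(1+h)=1/(1+h)\ge\frac12$, we also have $\lambda\ge\frac38$. In particular $2\sqrt\lambda-1>0$.

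We shall choose an integer $J$ and then small positive numbers $\varepsilon$, $\tau\le\varepsilon^2$ and $\delta_0$, in this order. There are $K=2J$ load cases $k=(s,\ell)$, with $s=\pm1$ and $1\le\ell\le J$. Set
$$\xi_\ell=\tfrac32+\ell/J,\qquad t_k=t_0+\varepsilon s-2\varepsilon^2\xi_\ell,\qquad\beta_k=1+4\varepsilon^2s-2\varepsilon^3\xi_\ell^2,\qquad R=K\Gamma.$$
The design variables are $p_1,p_2,z_1,z_2$ and $n_k$ for $k\in\mathcal K$. We take $V=\bar\rho=1$, so the upper bounds are never active.

Load $k$ is a unit force on its own node, which is tied to the ground by three parallel branches:

- a main branch of three springs in series, with stiffnesses $4p_1/(1-t_k)$, $4p_2/(1-t_k)$ and $(p_1+p_2)/t_k$;
- a weak branch of two springs in series, with stiffnesses $4\sigma^2\beta_kz_1/(1+\varepsilon s)$ and $4\sigma^2\beta_kz_2/(1-\varepsilon s)$;
- one spring of stiffness $Rn_k$.

The $K$ networks are coupled through the design variables. All spring stiffnesses are nonnegative linear forms in these variables, so this is an instance of (1).

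Write $p_{1,2}=\frac p2(1\pm\delta)$ and $z_{1,2}=\frac z2(1\pm\eta)$, with $\eta=\varepsilon\psi/2$. Then $c_k=1/F_k$, where
$$F_k=S_k+T_k+Rn_k,\qquad S_k=p\,\frac{1-\delta^2}{1-t_k\delta^2},\qquad T_k=\sigma^2\beta_kz\,\frac{1-\eta^2}{1-\varepsilon s\eta}.$$
The design $n_k\equiv1/K$ shows that $c^{\rm opt}\le1/\Gamma$. We shall prove convergence to the design $p_1=p_2=\frac12$, whose compliance is $1$.

Define
$$Z=2\kappa\sigma^2\varepsilon^2z,\qquad\xi=(2\sqrt\lambda-1)\,\varepsilon\delta^2/Z,\qquad\zeta=\xi-2,\qquad g=\tfrac54\psi-\zeta.$$
Let $\mathcal R$ be the set of positive designs with
$$0<\delta\le\delta_0,\qquad|\psi|\le2,\qquad|\zeta|\le\tfrac12,\qquad n_k\le\delta_0\delta^2\quad(k\in\mathcal K).$$
Constants in $O(\cdot)$ depend only on $\theta$. Constants in $O_*(\cdot)$ may depend on all parameters except $\delta_0$, so each $O_*(\delta_0)$ term can be made smaller than $\varepsilon^2$. On $\mathcal R$, both $z/\delta^2$ and $\delta^2/z$ are $O_*(1)$.

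### 6.2 One iteration

Let $v=\sum_{k=(s,\ell)}s\,w_k\in[-1,1]$, and let $\operatorname{sat}$ denote the projection onto $[-1,1]$. A superscript $+$ refers to the next iterate.

**Lemma 6.2.** *A step from $x\in\mathcal R$ has the following properties.*

a) $\psi^+=\psi+\gamma(v-\psi)+O(\varepsilon)$, *and*
$$\delta^+=\delta\big(\sqrt\lambda+h\varepsilon v+O(\varepsilon^2)\big),\qquad\xi^+=\xi\big(1+2h\lambda^{-1/2}\varepsilon v+O(\varepsilon^2)\big).$$

b) $v=\operatorname{sat}(g+O(\varepsilon))$.

c) *If $w_{(s,\ell)}>0$, then $|\xi-\xi_\ell|\le2/J$.*

d) *Always $n_k^+\le2\sqrt R\,n_k$. If $w_k=0$, then $n_k^+\le(\theta+\sqrt\tau)n_k$.*

*Proof.* We have $p=1+O_*(\delta^2)$, $F_k=1+O_*(\delta^2)$ and $a_{ik}=F_k^{-2}\partial_iF_k$. Direct differentiation gives
$$\frac{\partial S_k}{\partial p_{1,2}}=1\mp2(1-t_k)\delta+O_*(\delta^2),\qquad\frac{\partial T_k}{\partial z_{1,2}}=\sigma^2\beta_k\frac{(1\pm\varepsilon s)(1\mp\eta)^2}{(1-\varepsilon s\eta)^2}.\tag{11}$$
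The volume constraint gives $\sqrt\mu=\sum_ix_i\sqrt{a_i+\tau}$. The terms of first order in $\delta$ cancel, so $\mu=1+\tau+O_*(\delta^2)$. Assertion d) now follows from (6).

Put $\chi=h(1-\sum_kw_kt_k)/(1+\tau)$. Then $1-\chi=\sqrt\lambda+h\varepsilon v+O(\varepsilon^2)$. By (6) and (11),
$$h(r_{p_{1,2}}-1)=\mp\chi\delta+O_*(\delta^2),\qquad r_{z_{1,2}}=\sigma\big(1\pm\tfrac\varepsilon2(v-\psi)+O(\varepsilon^2)\big).\tag{12}$$
Hence
$$\delta^+=(1-\chi)\delta+O_*(\delta^2),\qquad z_{1,2}^+=\lambda z_{1,2}\big(1\pm\tfrac{\gamma\varepsilon}2(v-\psi)+O(\varepsilon^2)\big).$$
In particular $z^+=\lambda z(1+O(\varepsilon^2))$. This proves a).

For b) and c) we compare the numbers $\tilde c_k(x^+)$. Let $D$ denote the derivative at $x$ in the direction $d$ of (5), and let "const" denote any quantity that is independent of $k$.

By (12), $Dp=O_*(\delta^2)$ and $D\delta=\chi\delta+O_*(\delta^2)$. Also $Dz_i=O_*(z)$ and $Dn_k=O_*(n_k)$. Thus $DF_k=O_*(\delta^2)$, and (5) gives
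$$\begin{aligned}\tilde c_k(x^+)&=\text{const}+F_k^{-1}+F_k^{-2}DF_k\\&=\text{const}-(S_k-DS_k)-(T_k-DT_k)+O_*(\delta_0\delta^2).\end{aligned}\tag{13}$$

For the main branch, $S_k=p-(1-t_k)p\delta^2/(1-t_k\delta^2)$. Therefore
$$S_k-DS_k=\text{const}+t_k(1-2\chi)\delta^2+O_*(\delta^3).$$
Since $1-2\chi=2\sqrt\lambda-1+O(\varepsilon)$, this becomes
$$(S_k-DS_k)/Z=\text{const}+s\big(\xi+O(\varepsilon)\big)-2\varepsilon\xi\xi_\ell+O(\varepsilon^2),\tag{14}$$
where the coefficient of $s$ is independent of $k$.

For the weak branch, Euler's identity gives $T_k-DT_k=\sum_{i=1,2}q_iz_i\,\partial T_k/\partial z_i$, with $q_i=1+h-h/r_{z_i}$. By (12), $q_{1,2}=\bar q\pm\tilde q$, where
$$\bar q=-\kappa+O(\varepsilon^2),\qquad\tilde q=2\kappa\varepsilon(v-\psi)+O(\varepsilon^2).$$
Inserting (11) gives $T_k-DT_k=\sigma^2z\beta_kQ_s$, where
$$Q_s=\frac{1-\eta^2}{1-\varepsilon s\eta}\Big(\bar q+\tilde q\,\frac{\varepsilon s-\eta}{1-\varepsilon s\eta}\Big).$$
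We have $Q_s=-\kappa+O(\varepsilon^2)$ and
$$\tfrac12(Q_1-Q_{-1})=\bar q\varepsilon\eta+\tilde q\varepsilon+O(\varepsilon^3)=2\kappa\varepsilon^2\big(v-\tfrac54\psi\big)+O(\varepsilon^3).$$
With the definition of $\beta_k$, it follows that
$$(T_k-DT_k)/Z=\text{const}+s\big(v-\tfrac54\psi-2+O(\varepsilon)\big)+\varepsilon\xi_\ell^2+O(\varepsilon^2).\tag{15}$$
Again the coefficient of $s$ is independent of $k$.

Combining (13)–(15), we obtain
$$\tilde c_k(x^+)/Z=\text{const}+s\big(g-v+O(\varepsilon)\big)-\varepsilon(\xi-\xi_\ell)^2+O(\varepsilon^2).$$
By (6), every load with $w_k>0$ maximizes this expression.

Comparing $(s,\ell)$ with $(-s,\ell)$ gives $g-v\ge-O(\varepsilon)$ if $v>-1$, and $g-v\le O(\varepsilon)$ if $v<1$. This is b). Comparing loads with the same $s$ gives $(\xi-\xi_\ell)^2\le J^{-2}+O(\varepsilon)$, which implies c) for small $\varepsilon$. ∎

### 6.3 The oscillation

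By Lemma 6.2, a step from $\mathcal R$ preserves the conditions $|\psi|\le2$ and $0<\delta\le\delta_0$. Moreover $|g|\le3$, and
$$g^+=g+\gamma\big(\phi(g)-\zeta\big)+O(\varepsilon),\qquad\phi(g):=\tfrac54\operatorname{sat}(g)-g.\tag{16}$$
Call a design an *upper state* if $g\ge1$ and $-\frac13\le\zeta\le-\frac18$. Call it a *lower state* if $g\le-1$ and $\frac18\le\zeta\le\frac13$.

**Lemma 6.3.** *There is a constant $C$, depending only on $\theta$, with the following property for small $\varepsilon$. Start at an upper state in $\mathcal R$. As long as the bounds $n_k\le\delta_0\delta^2$ persist, the iterates stay in $\mathcal R$, pass through a lower state, and return to an upper state within $C/\varepsilon$ steps. During this cycle each multiplier $w_k$ vanishes at least once, and it is positive in at most a fraction $C/J$ of the steps.*

*Proof.* Call the initial stretch on which $g\ge\frac12$ the sweep. During it, $\zeta$ increases in every step by an amount between two positive constant multiples of $\varepsilon$, by Lemma 6.2.

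For $g\ge\frac12$ we have $\phi(g)\le\frac14$. Once $\zeta\ge0.3$, equation (16) therefore lowers $g$ by at least $\gamma/25$ per step. So the sweep ends with $\zeta\le0.3+O(\varepsilon)$.

At some step of the sweep, $g\ge\frac34>g^+$. The function $g+\gamma\phi(g)$ is nondecreasing and $\phi(\frac34)=\frac3{16}$. Hence (16) gives $\zeta\ge\frac3{16}-O(\varepsilon)$ at that step, and so also at the end of the sweep. In particular, the number of steps in the sweep is of order $1/\varepsilon$.

After the sweep, as long as $-1<g<\frac12$ and $\zeta\ge\frac5{32}$, we have $\phi(g)-\zeta\le-\frac1{32}$. Then $g$ falls by at least $\gamma/64$ per step. It reaches $g\le-1$ after $O(1)$ steps, during which $\zeta$ changes by $O(\varepsilon)$. This is a lower state. The same argument with reversed signs leads back to an upper state. Throughout, $|\zeta|\le\frac13$.

One step after an upper state, (16) gives $g\ge1+\gamma/4$. There $v=1$, so all multipliers with $s=-1$ vanish. Likewise, those with $s=1$ vanish one step after a lower state.

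Finally, $\xi$ is monotone on each of the two sweeps. By Lemma 6.2 c), a given multiplier is positive in $O(1/(J\varepsilon))+O(1)$ steps of the cycle. For $\varepsilon\le1/J$ this is a fraction $O(1/J)$. ∎

*Proof of Theorem 6.1.* Fix $\theta<\theta'<\lambda'<\lambda$. For small $\varepsilon$, each step from $\mathcal R$ multiplies $\delta^2$ by a factor in $[\lambda',(1+\lambda)/2]$. By Lemma 6.2 d), it multiplies $n_k/\delta^2$ by at most $G:=2\sqrt R/\lambda'$, and by at most $(\theta+\sqrt\tau)/\lambda'$ if $w_k=0$.

We choose the parameters so that $n_k/\delta^2$ decreases over every cycle.

- If $\theta=0$, take $J=1$. After fixing $\varepsilon$, choose $\tau$ so that $G^{C/\varepsilon}\sqrt\tau/\lambda'<1$.
- If $\theta>0$, choose $J>C$ so large that $G^{C/J}(\theta'/\lambda')^{1-C/J}<1$. This is possible because $G$ grows only like $\sqrt J$. Then choose $\varepsilon$, and $\tau$ with $\theta+\sqrt\tau\le\theta'$.

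Start at an upper state in $\mathcal R$ with $n_k<\delta_0G^{-C/\varepsilon}\delta^2$ for all $k$. These designs contain a relatively open set, for example near $\psi=1$, $\zeta=-\frac14$. The bounds $n_k\le\delta_0\delta^2$ hold throughout the first cycle, and the stronger initial bounds are restored at its end.

By induction the iterates never leave $\mathcal R$. Thus $\delta$, $z$ and all $n_k$ tend to zero, and $c(x^j)\to1\ge\Gamma c^{\rm opt}$.

For the last assertion, choose a rational starting design $x$ in the open set, with common denominator $L$. Replace variable $i$ by $Lx_i$ copies with the same matrix $B_i$. Copies have the same sensitivities and, by (6), the same update factor. By (5) and (6), their sums follow the original iteration. The uniform design of the enlarged instance corresponds to $x$, and nearby designs correspond to points near $x$. ∎

## 7 Conclusion and Outlook

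For scalar variables, the hyperbolic approximation method needs no artificial lower bound when the load magnitudes are generic. A singular limiting stiffness matrix does no harm, and $c(x^j)-\underline c^{\,j}$ provides a stopping criterion that is eventually met. The method can fail only if the load multipliers do not converge, and this can happen with two load cases.

In the counterexamples the objective decreases monotonically and the designs converge geometrically. A stopping test based on the change of the objective, such as the one used in [8], would therefore accept an arbitrarily poor design. The duality gap would not.

Theorem 4.2 does not cover matrix variables, which we reach only through the finite material sets of Corollary 4.6. Theorem 6.1 uses variables that control several springs, and a value of $\tau$ that is small compared with the sensitivities. It remains open whether failure is possible when every $B_i$ has rank one, or when $\tau$ is a sufficiently large fixed multiple of $c(x^j)/V$.
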